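\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}

\title{Local Solutions of the Minimum Sum-of-Squares\\ Clustering Problem: A Proof by Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cuong, Yao and Yen characterized the nontrivial local solutions of the minimum sum-of-squares clustering problem. A system of distinct centroids is locally optimal exactly when each data point has a unique nearest centroid and each centroid that attracts data points is their barycenter. We give a short, self-contained proof. Translating all the centroids by one vector excludes ties, and without ties the objective is locally a convex quadratic function. We then remove the assumption that the centroids are distinct. The existence, finiteness and stability theorems of the same authors are also reproved, the stability theorems without any assumption on the data.

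\medskip
\noindent\textbf{Keywords} Sum-of-squares clustering $\cdot$ local solution $\cdot$ translation $\cdot$ barycenter $\cdot$ Lipschitz stability
\end{abstract}

\section{Introduction}

To cluster a data set is to divide it into groups of similar points. In \emph{minimum sum-of-squares clustering} (MSSC), each group is represented by a centroid, and the cost is the mean squared distance from a data point to its representative. Practical methods, such as the $k$-means algorithm \cite{Lloyd}, improve the centroids step by step. It is therefore useful to be able to recognize a local solution.

\medskip
Building on a necessary condition of Ordin and Bagirov \cite{OB}, Cuong, Yao and Yen \cite[Theorems~3 and~4]{CYY} described all local solutions with pairwise distinct centroids. The essential point is to exclude \emph{ties}, that is, data points with two nearest centroids. For this they write the objective as a difference of convex (DC) functions. They then combine the DC optimality condition, the subdifferential formula for a maximum, and the Moreau--Rockafellar theorem.

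\medskip
Related facts have a long history in quantization. For global solutions, the barycenter condition and the absence of ties are classical \cite{Lloyd,GG,GL}. The usual elementary proof transfers a tied point to another cluster and compares the old and new barycenters. Recent versions appear in \cite[Lemma~7]{Exact} and, for local optimality in the assignment variables, in \cite{LMT}. This transfer argument adapts to the local solutions considered here, and it is the simplest earlier route that we know. The local optimality of a tie-free fixed point of the $k$-means algorithm goes back at least to Gray, Kieffer and Linde \cite{GKL}. Viewing the objective as a minimum of convex functions, one for each assignment, is also standard; see, e.g., \cite{VG}.

\medskip
Our main goal is to prove the characterization of \cite{CYY} with neither subdifferentials nor a comparison of clusters. Translating all the centroids together shows that, at a local solution, the sum of the data points equals the sum of their nearest centroids, however the latter are chosen. Hence there is no choice to make. Necessity and sufficiency then follow together.

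\medskip
The translation device has a precedent in shape matching. Ben-Avraham et al.\ \cite[Section~2]{BA}, following Rote, expand the cost of a fixed matching as a quadratic function of the translation. In \cite[Section~5]{BA} they observe, for points on a line, that a local minimum of the nearest-neighbor cost over translations cannot occur at a breakpoint. This is the one-dimensional form of our Lemma~\ref{lem:shift}. It is also classical that an optimal quantizer preserves the mean \cite{GG}. Our contribution is to use these observations as the whole of the nonsmooth part of the proof.

\medskip
Our second goal is to recover the other theorems of \cite{CYY} by equally short arguments. We describe all local solutions, including those with repeated centroids. We also prove the three stability theorems for arbitrary data, with modulus one for both solution maps. The general plan for the solution maps, namely to keep the clusters fixed and follow their barycenters, is taken from \cite{CYY}. For the stability of related location problems, see \cite{HLNY,LNTT}.

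\medskip
Section~2 fixes the notation and treats global solutions. Section~3 proves the characterization; that proof needs only the definitions and formula \eqref{eq:fermat} from Section~2. Section~4 deals with perturbations of the data. No proof relies on a result from the references.

\section{Basic Properties of the Problem}

Let $1\le k\le m$, $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$. The data $a=(a^1,\dots,a^m)$ are points of the Euclidean space $\R^n$, and repetitions are allowed. The MSSC problem is
\begin{equation}\label{eq:P}
\min\Big\{f(x):=\frac1m\sum_{i\in I}\min_{j\in J}\|a^i-x^j\|^2\ \Big|\ x=(x^1,\dots,x^k)\in\R^{n\times k}\Big\}.
\end{equation}
A \emph{local solution} is a point $x$ such that $f(x)\le f(y)$ for all $y$ near $x$.

\begin{definition}
For $x\in\R^{n\times k}$, put
\[
J_i(x)=\Big\{j\in J\ \Big|\ \|a^i-x^j\|=\min_{q\in J}\|a^i-x^q\|\Big\},
\qquad I(j)=\{i\in I\mid j\in J_i(x)\}.
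\]
The set $A[x^j]=\{a^i\mid i\in I(j)\}$ is the \emph{attraction set} of the centroid $x^j$.
\end{definition}

A \emph{labeling} is any map $\sigma:I\to J$. If incidence matrices are written as labelings, the mixed integer form of the MSSC problem reads
\begin{equation}\label{eq:MIP}
\min\Big\{f_\sigma(x):=\frac1m\sum_{i\in I}\|a^i-x^{\sigma(i)}\|^2\ \Big|\ x\in\R^{n\times k},\ \sigma:I\to J\Big\}.
\end{equation}
We have $f(x)\le f_\sigma(x)$, with equality exactly when $\sigma(i)\in J_i(x)$ for all $i$. In that case $\sigma$ is called a \emph{nearest labeling} for $x$. Thus $f=\min_\sigma f_\sigma$, and $(x,\sigma)$ solves \eqref{eq:MIP} if and only if $x$ solves \eqref{eq:P} and $\sigma$ is a nearest labeling for $x$.

Each $f_\sigma$ is a convex quadratic function. Its local minimizers are therefore global, and they are the zeros of its gradient:
\begin{equation}\label{eq:fermat}
\sum_{i:\,\sigma(i)=j}(x^j-a^i)=0\qquad(j\in J).
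\end{equation}
Let $M_\sigma a\in\R^{n\times k}$ have as its $j$-th component the barycenter of the points labeled $j$, or $0$ if that label is unused. The map $M_\sigma$ is linear, and \eqref{eq:fermat} says that $x^j=(M_\sigma a)^j$ for every label $j$ in use.

\begin{theorem}[Existence and finiteness of global solutions]\label{thm:global}
Problems \eqref{eq:P} and \eqref{eq:MIP} are solvable. If the data points are pairwise distinct, then both solution sets are finite, and every solution of \eqref{eq:P} has pairwise distinct components with nonempty attraction sets.
\end{theorem}

\begin{proof}
The best of the finitely many pairs $(M_\sigma a,\sigma)$ solves \eqref{eq:MIP}, so its first entry solves \eqref{eq:P}.

Let the data points be pairwise distinct, and let $(x,\sigma)$ solve \eqref{eq:MIP}. Suppose that a label $j$ is unused. Since $k-1<m$, some $a^i$ differs from every $x^q$ with $q\ne j$. Moving $x^j$ to $a^i$ and giving $i$ the label $j$ removes a positive term of $f_\sigma(x)$ and changes no other term, a contradiction. So $\sigma$ is onto. Hence all attraction sets are nonempty, and $x=M_\sigma a$, which proves finiteness. Finally, if $x^j=x^q$ with $j\ne q$, then replacing the label $j$ by $q$ throughout gives a solution with an unused label, which is impossible.
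\end{proof}

\section{Characterization of the Local Solutions}

\begin{definition}[\cite{CYY}]
A local solution of \eqref{eq:P} is \emph{nontrivial} if its components are pairwise distinct.
\end{definition}

The following lemma applies to every local solution.

\begin{lemma}[Uniqueness of nearest points]\label{lem:shift}
If $x$ is a local solution of \eqref{eq:P}, then each $a^i$ has exactly one nearest point in the set $\{x^1,\dots,x^k\}$.
\end{lemma}

\begin{proof}
For each $i$, choose any such nearest point $p^i$, and put $r=\sum_{i\in I}(a^i-p^i)$. Let $x_t=(x^1+tr,\dots,x^k+tr)$. Since $p^i+tr$ is a component of $x_t$,
\begin{equation}\label{eq:shift}
mf(x_t)\le\sum_{i\in I}\|a^i-p^i-tr\|^2=mf(x)-t(2-mt)\|r\|^2.
\end{equation}
Taking $t>0$ small, we get $r=0$ from local optimality. Thus
\[
p^1+\dots+p^m=a^1+\dots+a^m
\]
for \emph{every} choice of nearest points. Replacing a single $p^i$ by a different nearest point would change the left-hand side only, so no such point exists.
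\end{proof}

We can now prove the main theorem, which combines \cite[Theorems~3 and~4]{CYY}. Let $\mathcal A[x]$ denote the union of the closed balls $\bar B(a^i,\|a^i-x^q\|)$ over all $q\in J$ and $i\in I(q)$.

\begin{theorem}[Necessary and sufficient conditions for nontrivial local optimality]\label{thm:main}
Let $x\in\R^{n\times k}$ have pairwise distinct components. Then $x$ is a local solution of \eqref{eq:P} if and only if the following conditions hold:
\begin{enumerate}
\item[\rm(i)] $|J_i(x)|=1$ for every $i\in I$;
\item[\rm(ii)] $x^j=\dfrac1{|I(j)|}\displaystyle\sum_{i\in I(j)}a^i$ whenever $A[x^j]\ne\emptyset$;
\item[\rm(iii)] $x^j\notin\mathcal A[x]$ whenever $A[x^j]=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (iii) always holds. Indeed, the ball centered at $a^i$ has radius $\min_q\|a^i-x^q\|$, so it contains $x^j$ only if $a^i\in A[x^j]$.

As the components of $x$ are distinct, local optimality implies (i) by Lemma~\ref{lem:shift}. We may therefore assume (i) in both directions and write $J_i(x)=\{\sigma(i)\}$. The strict inequalities
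\begin{equation}\label{eq:strict}
\|a^i-x^{\sigma(i)}\|<\|a^i-x^j\|\qquad(i\in I,\ j\in J\setminus\{\sigma(i)\})
\end{equation}
persist near $x$, so $f=f_\sigma$ near $x$. Hence $x$ is a local solution if and only if \eqref{eq:fermat} holds. Since $\sigma^{-1}(j)=I(j)$, this is condition (ii).
\end{proof}

\begin{remark}
The transfer argument mentioned in the Introduction first establishes the barycenter equations for every nearest labeling. It then compares these equations for two clusters, before and after the transfer of a tied point. Lemma~\ref{lem:shift} replaces these steps by the single expansion \eqref{eq:shift}, in which no cluster appears. It also uses a weaker hypothesis, namely local optimality under common translations of the centroids. For instance, it remains valid, with the same proof, under separation constraints $\|x^j-x^q\|\ge d$ $(j\ne q)$, where the barycenter equations can fail.
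\end{remark}

Theorem~\ref{thm:global} and the next statement together give \cite[Theorem~1]{CYY}.

\begin{corollary}
If the data points are pairwise distinct and $x$ is a global solution of \eqref{eq:P}, then the formula in {\rm(ii)} holds for every $j\in J$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:global}, $x$ is a nontrivial local solution whose attraction sets are all nonempty. Apply Theorem~\ref{thm:main}.
\end{proof}

Lemma~\ref{lem:shift} also settles the case of repeated centroids. The necessity of (ii) in the following theorem is \cite[Theorem~2]{CYY}.

\begin{theorem}[Description of all local solutions]\label{thm:all}
A vector $x\in\R^{n\times k}$ is a local solution of \eqref{eq:P} if and only if it satisfies {\rm(ii)} and
\begin{enumerate}
\item[\rm(i$'$)] if $|J_i(x)|>1$, then $x^j=a^i$ for all $j\in J_i(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be a local solution, and let $j\ne q$ belong to $J_i(x)$. By Lemma~\ref{lem:shift}, $x^j=x^q$. If $x^j\ne a^i$, move $x^j$ slightly towards $a^i$. The $i$-th term of $f$ decreases, and no term increases because $x^q$ stays in place. This contradiction proves (i$'$).

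We may now assume (i$'$) in both directions. Put $T=\{i\in I\mid |J_i(x)|>1\}$ and fix a nearest labeling $\sigma$ for $x$. If $I(j)$ meets $T$, then $x^j$ is a repeated component. Hence $I(j)\subset T$ and $a^i=x^j$ for all $i\in I(j)$, so both (ii) and \eqref{eq:fermat} hold for this $j$. For every other $j$ we have $I(j)=\sigma^{-1}(j)$. Thus (ii) is equivalent to \eqref{eq:fermat}.

If $x$ is a local solution, then it is a local minimizer of $f_\sigma$, because $f_\sigma\ge f$ with equality at $x$. This gives \eqref{eq:fermat}. Conversely, assume \eqref{eq:fermat}. Its terms with $i\in T$ vanish, so $x$ minimizes the convex function
\[
h(y)=\frac1m\sum_{i\in I\setminus T}\|a^i-y^{\sigma(i)}\|^2.
\]
For $y$ near $x$ and $i\notin T$, we still have $J_i(y)=\{\sigma(i)\}$. Hence $f(y)\ge h(y)\ge h(x)=f(x)$.
\end{proof}

\begin{example}[Descent by translation]
Take $a^1=(0,0)$, $a^2=(1,0)$, $a^3=(0,1)$ and $k=2$. As noted in \cite[Example~1(e)]{CYY}, the $k$-means algorithm can stop at
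\[
x^1=\big(\tfrac13,\tfrac13\big),\qquad x^2=\big(1+\tfrac{\sqrt5}{3},0\big),
\]
where $a^2$ is equidistant from the two centroids. The choice $p^1=p^3=x^1$, $p^2=x^2$ gives $r=x^1-x^2\ne0$. By \eqref{eq:shift}, adding $tr$ to both centroids lowers $f$ for every $t\in(0,\frac23)$.
\end{example}

\section{Stability under Perturbations of the Data}

We now write $f(x,a)$ and $f_\sigma(x,a)$ to show the dependence on the data. Let $v(a)$, $F(a)$ and $F_1(a)$ be the optimal value, the global solution set and the local solution set of \eqref{eq:P}. We use the sum norms $\|a\|=\sum_i\|a^i\|$ and $\|x\|=\sum_j\|x^j\|$; other norms change only the constants. Open balls are written $B(\cdot,\cdot)$, and $\bar B$ is the closed unit ball of $\R^{n\times k}$.

The three theorems below contain \cite[Theorems~5--7]{CYY}, in which the reference data points are assumed to be pairwise distinct.

\begin{theorem}[Lipschitz behavior of the optimal value]\label{thm:value}
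For all $a,\tilde a\in\R^{n\times m}$,
\[
\big|\sqrt{v(a)}-\sqrt{v(\tilde a)}\big|\le\frac1{\sqrt m}\|a-\tilde a\|.
\]
In particular, $v$ is locally Lipschitz at every point.
\end{theorem}

\begin{proof}
By \eqref{eq:MIP}, $\sqrt{m\,v(a)}$ is the Euclidean distance from $a$ to the set of all tuples $(x^{\sigma(1)},\dots,x^{\sigma(m)})$. This set does not depend on $a$. A distance function is $1$-Lipschitz, and the Euclidean norm is at most the sum norm, so the inequality follows. The square of a Lipschitz function is locally Lipschitz.
\end{proof}

One construction serves for both solution maps.

\begin{lemma}[Moving the centroids with the data]\label{lem:move}
If $x$ minimizes $f_\sigma(\cdot,a)$, then $\tilde x=x+M_\sigma(\tilde a-a)$ minimizes $f_\sigma(\cdot,\tilde a)$, and $\|\tilde x-x\|\le\|\tilde a-a\|$.
\end{lemma}

\begin{proof}
For every label $j$ in use, $x^j=(M_\sigma a)^j$ gives $\tilde x^j=(M_\sigma\tilde a)^j$. So $\tilde x$ satisfies \eqref{eq:fermat} for the data $\tilde a$. For the estimate, sum the inequalities $\|\tilde x^j-x^j\|\le\sum_{i:\,\sigma(i)=j}\|\tilde a^i-a^i\|$ over $j\in J$.
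\end{proof}

\begin{theorem}[Upper Lipschitz behavior of the global solutions]\label{thm:upper}
For every $\bar a\in\R^{n\times m}$ there is $\delta>0$ such that
\[
F(a)\subset F(\bar a)+\|a-\bar a\|\bar B\qquad\text{for all }a\in B(\bar a,\delta).
\]
\end{theorem}

\begin{proof}
The finitely many functions $g_\sigma(a):=\min_x f_\sigma(x,a)=f_\sigma(M_\sigma a,a)$ are continuous, and $v=\min_\sigma g_\sigma$. Choose $\delta>0$ such that $g_\sigma(\bar a)>v(\bar a)$ implies $g_\sigma>v$ on $B(\bar a,\delta)$.

Let $a\in B(\bar a,\delta)$ and $x\in F(a)$, and let $\sigma$ be a nearest labeling for $x$. Since $(x,\sigma)$ solves \eqref{eq:MIP}, $x$ minimizes $f_\sigma(\cdot,a)$ and $g_\sigma(a)=v(a)$. Hence $g_\sigma(\bar a)=v(\bar a)$. Lemma~\ref{lem:move} gives a minimizer $\bar x$ of $f_\sigma(\cdot,\bar a)$ with $\|x-\bar x\|\le\|a-\bar a\|$. As $f(\bar x,\bar a)\le f_\sigma(\bar x,\bar a)=v(\bar a)$, we have $\bar x\in F(\bar a)$.
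\end{proof}

\begin{theorem}[Aubin property at a nontrivial local solution]\label{thm:aubin}
Let $\bar a\in\R^{n\times m}$, and let $\bar x\in F_1(\bar a)$ have pairwise distinct components. Then there is $\varepsilon>0$ such that
\[
F_1(a)\cap B(\bar x,\varepsilon)\subset F_1(\tilde a)+\|a-\tilde a\|\bar B
\qquad\text{for all }a,\tilde a\in B(\bar a,\varepsilon).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shift}, the inequalities \eqref{eq:strict} hold at $(\bar x,\bar a)$ for some labeling $\sigma$. Choose $\varepsilon>0$ such that they hold throughout $W=B(\bar x,3\varepsilon)\times B(\bar a,\varepsilon)$. Then $f=f_\sigma$ on the open set $W$. So, for $(x,a)\in W$, we have $x\in F_1(a)$ if and only if $x$ minimizes $f_\sigma(\cdot,a)$.

Let $a,\tilde a\in B(\bar a,\varepsilon)$ and $x\in F_1(a)\cap B(\bar x,\varepsilon)$. Lemma~\ref{lem:move} gives a minimizer $\tilde x$ of $f_\sigma(\cdot,\tilde a)$ with $\|\tilde x-x\|\le\|\tilde a-a\|<2\varepsilon$. Thus $(\tilde x,\tilde a)\in W$, and therefore $\tilde x\in F_1(\tilde a)$.
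\end{proof}

\end{document}
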